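# Minimax Regret for Selecting Approximate State Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner acts in a Markov decision process (MDP) whose states she does not see. She is given models that map histories to states, with $S$ states in total, and the best of them has an unknown approximation error $\epsilon$. We give an algorithm with regret $O(H\epsilon T)+\tilde O(\sqrt{HSAT}+H^2SA)$ after $T$ steps, where $A$ is the number of actions and $H$ the unknown bias span. If $H$ is known, the last term disappears. We prove lower bounds matching the other two terms up to logarithmic factors. The result improves the known bounds for both approximate and exact models, and its lower-order term is new even for a single MDP.

## 1 Introduction

Maillard, Munos and Ryabko [1] posed the problem of minimizing regret when the learner has several candidate state representations and does not know which of them are Markov. Regret of order $\sqrt T$ was obtained in [2]. Ortner, Maillard and Ryabko [3] allowed all models to be approximations. They proved the bound $O(D\epsilon T)+\tilde O(DS_\phi A\sqrt{ST})$, where $D$ is the diameter and $S_\phi$ is the size of an $\epsilon$-approximate model. When one model is exactly Markov, Ortner et al. [4] obtained $\tilde O(D\sqrt{S_{\max}SAT})$, where $S_{\max}$ is the size of the largest model. We replace both rates by $\tilde O(\sqrt{HSAT})$, where $H\le D$, and show that this is optimal.

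For a single MDP, the rate $\sqrt{HSAT}$ was reached in [7, 8]. The smallest lower-order terms we know of are those of Zamir, Zurek and Chen [9], namely $HS^2A$ when $H$ is known and $H^2S^3A$ otherwise. We reduce them to $HSA$ and $H^2SA$. In episodic MDPs with stage-dependent transitions, the analogous $S^2$ term was removed in [10] using the independence between stages, which is not available here. Model selection among ordered classes of average-reward MDPs is studied in [5].

Several ingredients come from earlier work. Testing a model by the rewards it collects is from [1–3], and aiming at a prescribed reward level is known as satisficing [11]. Monotone variance-dependent bonuses are used in [12], and decreasing value estimates and total-variance arguments in [13]. Our lower bounds build on the two-state MDP of [6]. The new ingredients are a chaining argument for the whole sequence of value estimates, and a test that adapts to $H$ using rewards alone, so that a wrong model cannot mislead it.

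### 1.1 Setting

At step $t$ the learner knows the history $h_t$ of all observations, actions and rewards so far. She picks an action $a_t$ from a set of size $A$, and receives a reward $r_t\in[0,1]$ and a new observation. There are no resets.

**State representation models.** A *model* $\phi$ maps histories to a finite set $\mathcal S_\phi$ of size $S_\phi$. It is *Markov* if the law of $(r_t,\phi(h_{t+1}))$ given $(h_t,a_t)$ depends only on $(\phi(h_t),a_t)$. We assume that there is a true Markov model $\phi^\circ$ whose MDP is weakly communicating. It has state space $\mathcal S^\circ$, mean rewards $r$, transition probabilities $p$ and optimal average reward $\rho^*$. By [14] there is a bias vector $\lambda$ with

$$\rho^*+\lambda(z)=\max_a\Big\{r(z,a)+\sum_{z'}p(z'|z,a)\lambda(z')\Big\},\qquad z\in\mathcal S^\circ. \tag{1}$$

We put $H:=\max\{1,\max\lambda-\min\lambda\}$ and shift $\lambda$ into $[-H,0]$. The diameter $D$ is the maximum, over pairs of states, of the least expected time to get from one to the other. Leaving aside the one-state case, $H\le D$ [15].

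**Problem setting.** The learner receives a finite set $\Phi$ of models, none of which need be Markov. We write $S:=\sum_{\phi\in\Phi}S_\phi$. Her regret is
$$\Delta(T):=T\rho^*-\sum_{t=1}^T r_t .$$
The letter $C$ denotes absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

**Overview.** Section 2 treats approximate models, Section 3 describes the algorithm, and Section 4 states the regret bounds. The main theorem is proved in Section 5. The remaining proofs are in the appendix.

## 2 Preliminaries: MDP Approximations

**Approximations.** Let $p_\phi(\cdot|h,a)$ be the law of the next state under $\phi$, given history $h$ and action $a$. We use the definition of [3], with non-strict inequalities so that $\phi^\circ$ has error $0$.

**Definition 1.** A model $\phi$ is an *$\epsilon$-approximation* of $\phi^\circ$ if the following hold.

1. Whenever $\phi(h)=\phi(h')$, the states $z=\phi^\circ(h)$ and $z'=\phi^\circ(h')$ satisfy $|r(z,a)-r(z',a)|\le\epsilon$ and $\|p(\cdot|z,a)-p(\cdot|z',a)\|_1\le\epsilon/2$ for all $a$.
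2. There is a surjection $\alpha:\mathcal S^\circ\to\mathcal S_\phi$ such that, for all $h$ and $a$, the image of $p(\cdot|\phi^\circ(h),a)$ under $\alpha$ is within $\ell_1$-distance $\epsilon/2$ of $p_\phi(\cdot|h,a)$.

**Error bounds for $\epsilon$-approximations.** Such a model is nearly Markov and admits a nearly optimal policy.

**Lemma 1.** *Let $\phi$ be an $\epsilon$-approximation of $\phi^\circ$.*

*(a) If $\phi(h)=\phi(h')$, then $\|p_\phi(\cdot|h,a)-p_\phi(\cdot|h',a)\|_1\le 3\epsilon/2$ for all $a$.*

*(b) There are $v:\mathcal S_\phi\to[-H,0]$ and a policy $\pi$ on $\mathcal S_\phi$ such that, whenever $\phi(h_t)=s$,*
$$\mathbb E\big[r_t+v(\phi(h_{t+1}))\,\big|\,h_t,\ a_t=\pi(s)\big]\ge\rho^*+v(s)-3\epsilon H .$$

*Proof.* Part (a) is the triangle inequality, since taking images under $\alpha$ does not increase $\ell_1$-distances.

For (b), pick for each $s$ a history mapped to $s$, and let $z_s$ be its true state. Let $q(z,a)$ be the expression in braces in (1). Set $v(s):=\lambda(z_s)$ and let $\pi(s)$ maximize $q(z_s,\cdot)$. If $\phi(h)=s$, then $|q(\phi^\circ(h),a)-q(z_s,a)|\le\epsilon':=\epsilon+\epsilon H/4$ for all $a$. Maximizing over $a$ gives $|\lambda(\phi^\circ(h))-v(\phi(h))|\le\epsilon'$ for every $h$. The expectation is therefore at least $q(\phi^\circ(h_t),\pi(s))-\epsilon'\ge\rho^*+v(s)-2\epsilon'$. ∎

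In [3] it is shown that aggregating states can change the optimal average reward by order $\epsilon D$. The same loss applies to every learner, including one that uses the full history.

**Theorem 1.** *Let $D\ge6$, $0<\epsilon\le8/D$ and $T\ge1$. There is a two-state model $\phi$ with the following property. For every algorithm there is an environment with diameter at most $D$, in which $\phi$ is an $\epsilon$-approximation and $\mathbb E\Delta(T)\ge\epsilon DT/121$.*

*Proof.* Let $p:=2/D$ and $\gamma:=\epsilon/4\le p$. An observation consists of a mode in $\{0,1\}$, a fresh uniform index $j_t\in\{1,\dots,M\}$ and a fresh uniform bit $\beta_t$. The reward equals the mode, which starts at $0$. The environment has a key $k\in\{0,1\}^M$, and the correct one of the two actions is $\beta_t\oplus k(j_t)$. Mode 1 is left with probability $p$. Mode 0 is left with probability $p+\gamma$ under the correct action, and $p$ otherwise.

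The mode together with the correct action is a Markov model. Each step leads to each of its states with probability at least $p/2$, so its diameter is at most $D$. Also $\rho^*\ge(p+\gamma)/(2p+\gamma)$. The model $\phi$ that records only the mode is an $\epsilon$-approximation.

Draw $k$ uniformly. Whenever $j_t$ is new, the learner is correct with probability $1/2$. Let $n_1$ be the expected number of steps in mode 1. That mode is left no more often than it is entered, so
$$pn_1\le(p+\gamma/2)(T-n_1)+\gamma T^2/M .$$
Up to an error that vanishes as $M\to\infty$, the expected regret per step is thus at least
$$\frac{p+\gamma}{2p+\gamma}-\frac{p+\gamma/2}{2p+\gamma/2}\ge\frac{\gamma}{15p}=\frac{\epsilon D}{120}.$$
Take $M$ large and fix the worst key. ∎

## 3 Algorithm

Our algorithm TAMS (Algorithm 1) fixes a target reward and lets each model in turn try to earn it. It lowers the target only when all models have failed.

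**Phases.** Each phase has an integer scale $b\ge2$, which doubles from one phase to the next. Given a confidence parameter $\delta\in(0,1)$, the phase uses

$$N:=b^2SA,\qquad L:=\kappa\ln(N/\delta),\qquad c:=bL^{10},\qquad B:=cSAL^8. \tag{2}$$

Here $\kappa$ is a sufficiently large absolute constant. The constants $C$ in the proofs do not depend on $\kappa$, so we may assume that $L$ exceeds any one of them.

**Runs and plausible actions.** A *run* is specified by a model $\phi$, a target $\rho\in[0,1]$ and a margin $\mu\in(0,1]$. It uses no data from other runs. Count steps from its start, and write $s_t:=\phi(h_t)$, $x_t:=(s_t,a_t)$ and $I_t(x):=\{i<t:x_i=x\}$. For $V:\mathcal S_\phi\to[-b,0]$ put
$$y_i(V):=r_i-\rho-\mu+V(s_{i+1})-V(s_i).$$
A state-action pair $x$ is *plausible for $V$* at step $t$ if

$$\sum_{i\in I_t(x)}\big(y_i(V)+y_i(V)^2/c\big)\ge-cL. \tag{3}$$

The run starts with $V=0$. Before step $t$, as long as some state $s$ has $V(s)>-b$ and no plausible action, it decreases $V(s)$ by $1/N$. Call the resulting vector $V_t$. The run then plays an action in $s_t$ that is plausible for $V_t$, or any action if there is none. There are at most $S_\phi bN$ decrements in a run, so the computation takes polynomial time.

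**Measuring fluctuations.** Each phase keeps a buffer $Y_t\in[0,b]$, which starts at $0$. With $\rho_t$ the current target, $Y_{t+1}$ is the projection of $Y_t+r_t-\rho_t$ onto $[0,b]$. Thus

$$Y_{t+1}=Y_t+r_t-\rho_t-\omega_t+\omega_t^-, \tag{4}$$

where $\omega_t\in[0,1]$ is the *overflow* at $b$ and $\omega_t^-\ge0$ is the underflow at $0$. A large overflow indicates that the rewards fluctuate strongly or that the target is too low.

**Termination of runs.** Let $F_n:=\sum_{t\le n}\omega_t$ be the overflow in the first $n$ steps of a run. The run *fails* and stops as soon as it violates

$$\sum_{t\le n}(\rho-r_t)\le cS_\phi AL^7+F_n/L^3. \tag{5}$$

A run aims at $\rho+\mu$ but is tested against $\rho$. The margin pays for the unknown approximation error.

**Algorithm 1: Target-based Approximate Model Selection (TAMS)**

```
Input: models Φ, confidence δ, initial integer scale b₀ ≥ 2.
for phases b = b₀, 2b₀, 4b₀, ... do
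    Set N, L, c, B by (2), empty the buffer, and set ρ̄ := 1.
    for stages i = 0, 1, 2, ... do
        repeat (one round)
            ρ := max{0, ρ̄ − 4B/2^i}
            for all φ in Φ and all μ in {2^(−k) : 0 ≤ k ≤ ⌈log₂ b⌉} do
                Execute a run with (φ, ρ, μ) until it fails.
            ρ̄ := ρ
Stage i ends after 2^i steps, interrupting the current round.
A phase ends after N steps, or once its total overflow exceeds BL².
```

## 4 Regret Bounds

Our main result is the following.

**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. If $\Phi$ contains an $\epsilon$-approximation of $\phi^\circ$, then with probability at least $1-\delta$, for all $T\ge1$ the regret of TAMS satisfies*
$$\Delta(T)\le C_1H\epsilon T+C_2\big(\sqrt{HSAT}+b_0SA\big)\ln^{19}\frac{b_0SAT}{\delta}+6H^2SA\cdot\mathbf 1\{b_0<2H\}.$$

The bound does not involve the size of $\mathcal S^\circ$, and the approximation term carries no logarithm. Three choices of $b_0$ are of interest. None requires knowledge of $\epsilon$.

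| Prior knowledge | $b_0$ | Bound on $\Delta(T)-C_1H\epsilon T$ |
|---|---|---|
| none | $2$ | $\tilde O(\sqrt{HSAT}+H^2SA)$ |
| a bound $\bar H\ge H$ | $\lceil2\bar H\rceil$ | $\tilde O(\sqrt{HSAT}+\bar HSA)$ |
| the horizon $T$, where $T\ge H^2SA$ | $\lceil2\sqrt{T/(SA)}\rceil$ | $\tilde O(\sqrt{HSAT})$ |

All comparisons below are up to logarithmic factors. Since $\Delta(T)\le T$, the first row gives $\tilde O(H\sqrt{SAT})$ at every horizon. This improves the learning term of [3] by a factor of at least $S_\phi\sqrt A$, and that of [4] by at least $\sqrt{S_{\max}}$. For $T\ge H^3SA$ a further factor $\sqrt D$ or more is gained over both.

Likewise, the second row with $\bar H=H$ gives $\tilde O(\sqrt{HSAT})$ for every $T$. For a single MDP with known $H$, the bound of [9] reaches this rate for $T\ge HS^3A$. It is also shown in [9] that, without prior knowledge, a lower-order term quadratic in $H$ cannot be avoided.

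The first term of Theorem 2 is necessary by Theorem 1. The next theorem, proved in Appendix C, shows that the second is necessary too, with $S$ the *total* number of states of all models.

**Theorem 3.** *Let $A\ge2$, $m\ge1$ and $q\ge4$ be integers with $\ell:=1+\lceil\log_A(mq)\rceil\le q$. Let $D\ge8\ell$, and let $T\ge DmqA$ be a multiple of $\ell$. There is a set of $m$ models, each with between $q$ and $6q$ states, with the following property. For every algorithm there is an environment in which one of these models is Markov with diameter at most $D$, and*
$$\mathbb E\Delta(T)\ge\tfrac1{700}\sqrt{DSAT}.$$

In particular, the dependence on $\sqrt{|\Phi|}$ cannot in general be made logarithmic.

If some models are very large, one may prefer a bound that does not involve their sizes. A weighted variant of TAMS, analysed in Appendix D, provides one.

**Theorem 4.** *Let $\Phi$ be finite or countable, with weights $w_\phi\in(0,1]$ whose sum is at most an integer $\bar w$. There is an algorithm with the following property. If $\phi\in\Phi$ is an $\epsilon$-approximation of $\phi^\circ$, then with probability at least $1-\delta$, for all $T$,*
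$$\Delta(T)\le CH\epsilon T+\tilde O\big(HS_\phi w_\phi^{-1}\sqrt{\bar wAT}\big).$$

Unit weights give the learning term $\tilde O(HS_\phi\sqrt{|\Phi|AT})$. The earlier bounds of this type require a Markov model $\phi$. They are $\tilde O(D^2S_\phi^{3/2}A\sqrt{|\Phi|T})$ in [3, Theorem 4] and $\tilde O(|\Phi|(HS_\phi A)^{3/2}\sqrt T)$ in [5]. Weights $1/i^2$ cover countably many approximate models, a case left open in [3].

**Discussion.** Our logarithmic factors are much larger than those of [3, 4]. We have not tried to reduce them, and the parameters in (2) are not meant for practical use. We do not know whether the trade-off in Theorem 4 is optimal. Another open question is whether Theorem 2 remains true for models that satisfy only part (b) of Lemma 1.

## 5 Proof of Theorem 2

Section 5.1 gives error bounds that hold uniformly over sparse sequences of functions. Section 5.2 splits the value estimates into such sequences and shows that a good model with a feasible target does not fail. Sections 5.3 and 5.4 turn this into a regret bound.

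We use two martingale inequalities, proved in Appendix A. The first is a form of Freedman's inequality [16]. Throughout, $\mathbb E_t$ is the expectation given the history $h_t$.

**Lemma 2.** *Let $\zeta_t$ be martingale differences with $|\zeta_t|\le1/(2\nu)$. With probability at least $1-e^{-\ell}$, for all $n$,*
$$\sum_{t\le n}(\zeta_t+\nu\zeta_t^2)\le4\nu\sum_{t\le n}\mathbb E_t\zeta_t^2+\ell/\nu .$$

**Lemma 3.** *Let $\zeta_t$ be martingale differences, let $U_t$ be determined by $h_t$, and suppose $|\zeta_t|,|U_t|\le\beta$. With probability at least $1-e^{-L}$, for all $n$,*
$$\sum_{t\le n}\mathbb E_t\zeta_t^2\le6\beta\sum_{t\le n}|U_{t+1}-U_t-\zeta_t|+146\beta^2L .$$

Unless stated otherwise, Lemma 2 is used with $\ell=L$.

### 5.1 Error Bounds for Approximate Models

Fix a run $(\phi,\rho,\mu)$ in a phase with $b\ge2H$, where $\phi$ is an $\epsilon$-approximation. Probabilities are conditional on the history at its start. For the analysis we let the run and its buffer continue for $N$ steps, ignoring all stopping rules. Put $X:=S_\phi A$ and $\theta:=H/c\le L^{-10}$. In Sections 5.1 and 5.2, the only property of the integer $N$ that we use is $N\ge\max\{4,b,X\}$.

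Let $\bar r_t:=\mathbb E_tr_t$ and $P_t:=p_\phi(\cdot|h_t,a_t)$, and define
$$d_t(V):=\bar r_t-\rho-\mu+P_tV-V(s_t),\qquad \sigma_t^2(V):=P_t(V-P_tV)^2,$$
$$\xi_t(V):=V(s_{t+1})-P_tV,\qquad \zeta_t(V):=y_t(V)-d_t(V)=r_t-\bar r_t+\xi_t(V).$$
These formulas make sense pathwise, even when $V$ depends on the future. We call $d_t(V)$ the *drift* of $V$. If $x_i=x_t$, then Definition 1 and Lemma 1(a) give

$$|d_i(V)-d_t(V)|\le2\epsilon H,\qquad \sigma_i^2(f)\le P_i(f-P_tf)^2\le\sigma_t^2(f)+\epsilon u^2 \tag{6}$$

for all $V$ with values in $[-H,0]$ and all $f$ with values in $[0,u]$.

We write $\sum'_t$ for a sum over those $t\le n$ with $I_t(x_t)\neq\emptyset$. This omits at most $X$ steps. For $\tau\ge t$, we write $\langle\cdot\rangle_{t,\tau}$ for the average over $i\in I_\tau(x_t)$. For any numbers $G_x\ge0$,

$${\sum_t}'\frac{G_{x_t}}{|I_t(x_t)|}\le(1+\ln N)\sum_xG_x\le L\sum_xG_x. \tag{7}$$

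Let $J:=\lceil\log_2N\rceil$. For $0\le j\le J$, a *$j$-block* is a maximal set of steps with the same value of $\lceil t/2^j\rceil$. Let $u$ be either $H$ or one of the numbers $u_k:=2^k/N\le H$, $k\ge0$. A sequence $f=(f_t)_{t\le n}$, $n\le N$, of functions $\mathcal S_\phi\to[0,u]\cap\frac1N\mathbb Z$ is *$u$-sparse* if, for some $j$,

- it is constant on $j$-blocks, and
- it is nonzero on at most $S_\phi H/u$ pairs of a $j$-block and a state.

For such a sequence put
$$\Gamma(f):=\frac1u\sum_{t\le n}\sigma_t^2(f_t),\qquad \mathcal E(f):=\theta\Gamma(f)+\theta\epsilon Hn+\frac nc+cXL^2 .$$

**Lemma 4.** *With probability at least $1-CNe^{-L}$, for all $u$, all $u$-sparse $f$ and all choices of $\tau(t)\in\{t,\dots,n\}$, each of*
$$\Big|\sum_t\xi_t(f_t)\Big|,\qquad\Big|\sum_t\xi_t\Big(\frac{f_t^2}{2u}\Big)\Big|,\qquad{\sum_t}'\big|\langle\xi_i(f_t)\rangle_{t,\tau(t)}\big|,\qquad\frac1c{\sum_t}'\langle\xi_i(f_t)^2\rangle_{t,t}$$
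*is at most $C\mathcal E(f)$. If the reward noise $r_i-\bar r_i$ replaces $\xi_i(\cdot)$, the first, third and fourth expressions are at most $C(n/c+cXL^2)$.*

*Proof.* A $u$-sparse sequence is determined by $n$, $j$ and its nonzero entries. Each entry is a triple of block, state and value, with at most $N^4$ possibilities. So the number of such sequences is at most
$$N(J+1)(N^4+1)^{S_\phi H/u}\le e^{LS_\phi H/u}.$$

For each fixed sequence, apply Lemma 2 with $\nu=\theta/u\ge1/c$ and $\ell=3XLH/u$, so that $\ell/\nu=3cXL$. Apply it to the four sequences $\pm\xi_t(f_t)$ and $\pm\xi_t(f_t^2/(2u))$. Apply it also, for each assignment of two times $t_x,\tau_x\le n$ and a sign $\chi_x$ to every pair $x$, to
$$i\mapsto\chi_{x_i}\mathbf 1\{i<\tau_{x_i}\}\,\xi_i(f_{t_{x_i}}).$$
There are at most $4+(2N^2)^X\le e^{XL}$ applications per sequence. The total failure probability for each $u$ is therefore at most $e^{-L}$.

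The first two claims follow directly. For the second, note that $f_t^2/(2u)$ is a 1-Lipschitz function of $f_t$, so its variance is no larger. Next let
$$G_x:=\max_{t,\tau\le n}\Big\{\Big|\sum_{i\in I_\tau(x)}\xi_i(f_t)\Big|+\nu\sum_{i\in I_\tau(x)}\big(\xi_i(f_t)^2-4\sigma_i^2(f_t)\big)\Big\}\ge0 .$$
The assignment that attains all these maxima gives $\sum_xG_x\le3cXL$. By (6), for $t\le\tau\le n$,
$$|\langle\xi_i(f_t)\rangle_{t,\tau}|+\nu\langle\xi_i(f_t)^2\rangle_{t,\tau}\le4\nu\sigma_t^2(f_t)+4\theta\epsilon H+\frac{G_{x_t}}{|I_t(x_t)|}.$$
Summing with (7) proves the other two claims.

For the rewards, apply Lemma 2 with $\nu=1/c$ to $\pm(r_i-\bar r_i)$, both over all steps and over the visits to each pair, and use (7). The fourth expression is trivially at most $n/c$. ∎

### 5.2 Approximate Models Pass the Test

Put $\eta:=C_0\epsilon H+1/b$, where $C_0\ge3$ is an absolute constant fixed in the next lemma.

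**Lemma 5.** *In the setting of Section 5.1, suppose that $\eta\le\mu\le\rho^*-\rho-\eta$. With probability at least $1-CN^2e^{-L}$, for all $n\le N$,*

$$Z_n:=\sum_{t\le n}(\rho+\mu-r_t)\le C_*\Big(\epsilon Hn+\frac{F_n+n/b}{L^6}+cXL^6\Big), \tag{8}$$

*where the absolute constant $C_*$ does not depend on $C_0$ or $\kappa$. With $C_0:=\max\{3,2C_*\}$, the run then never violates (5).*

*Proof.* The last claim follows from (8) by subtracting $\mu n\ge\eta n$. To prove (8), we work on the event of Lemma 4 and on the events introduced below. There are at most $CN^2$ of the latter, and each fails with probability at most $e^{-L}$. Note that $\epsilon H\le\mu\le1$.

**Optimism.** Take $v$ and $\pi$ from Lemma 1(b), and round $v$ up to multiples of $1/N$. Whenever $a_i=\pi(s_i)$,
$$\mathbb E_iy_i(v)\ge\rho^*-3\epsilon H-1/N-\rho-\mu\ge0 .$$
We always have $|y_i(V)|\le b+2\le c/2$, and $e^{-w-w^2}\le1-w$ for $|w|\le1/2$. Hence, for $x=(s,\pi(s))$, the process
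$$\exp\Big(-\sum_{i\in I_t(x)}\big(y_i(v)/c+y_i(v)^2/c^2\big)\Big)$$
is a supermartingale. By Ville's inequality, $x$ is plausible for $v$ at all times, with probability at least $1-e^{-L}$.

The map $y\mapsto y+y^2/c$ is increasing for $y\ge-c/2$. So if $V\ge v$ and $V(s)=v(s)$, then $x$ is also plausible for $V$, and $V(s)$ is not decreased. By induction,
$$0=V_1\ge V_2\ge\dots\ge v\ge-H>-b .$$
In particular, every action played is plausible.

**Initial decomposition.** Fix $n$ and write $Z=Z_n$ and $F=F_n$. We may assume $Z\ge0$. For $t\le n$ define
$$\tau_j(t):=\min\{n,2^j\lceil t/2^j\rceil\},\qquad V_t^j:=V_{\tau_j(t)},\qquad W_t^j:=V_t^j-V_t^{j+1}\ge0\quad(j<J).$$
Thus $V_t^0=V_t$ and $V_t^J=V_n$. On a $j$-block, $W^j$ is constant, and it equals either zero or the decrease of $V$ from the end of this block to the end of the next. For each state, its values therefore sum over the $j$-blocks to at most $H$.

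Now cut $W^j$ into layers. Let
$$g_k(w):=\min\{u_k,(w-u_k+1/N)_+\},\qquad f_t^{jk}:=g_k(W_t^j).$$
We have $\sum_{k\ge0}g_k(w)=w$ for $w\ge0$. If $w$ is a multiple of $1/N$, then $g_k(w)>0$ only when $w\ge u_k$. Hence $f^{jk}$ vanishes if $u_k>H$, and is $u_k$-sparse otherwise. The constant sequence $f^\circ:=-V_n$ is $H$-sparse. We call these sequences the *pieces*. There are fewer than $L^2$ of them, and

$$V_t^j=-f_t^\circ+\sum_{j'=j}^{J-1}\sum_kf_t^{j'k}. \tag{9}$$

Let $\Gamma$ be the largest value of $\Gamma(f)$ over the pieces, and put

$$R:=\epsilon Hn+L^4\big(\theta\Gamma+\theta\epsilon Hn+n/c+cXL^2\big). \tag{10}$$

We will show that $Z\le CR$, and then bound $\Gamma$ in terms of $R$ and $F$.

Apply Lemma 4 to each piece in (9), and use (6). The triangle inequality gives, for every $j$,

$$\Big|\sum_t\zeta_t(V_t^j)\Big|\le CR,\qquad{\sum_t}'\big|\langle y_i(V_t^j)\rangle_{t,\tau_j(t)}-d_t(V_t^j)\big|\le CR. \tag{11}$$

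For squares, Cauchy–Schwarz over the pieces costs a further factor $L^2$. This gives

$$\frac1c{\sum_t}'\big\langle(y_i(V_t)-d_t(V_t))^2\big\rangle_{t,t}\le CR,\qquad\frac1c\sum_t\mathbb E_t\zeta_t(V_t)^2\le CR. \tag{12}$$

The first bound also uses $\epsilon H\le1$. The second uses $\sum_t\sigma_t^2(V_t)\le L^4H\Gamma$. Steps omitted from $\sum'$ contribute at most $3HX\le R$ to any sum of absolute drifts.

**Bounding the drift of the current values.** Since $V_t^j$ is nonincreasing in $t$, the sum
$$\sum_{t\le n}\big(V_t^j(s_{t+1})-V_t^j(s_t)\big)=V_n^j(s_{n+1})-V_1^j(s_1)+\sum_{t<n}(V_t^j-V_{t+1}^j)(s_{t+1})$$
has absolute value at most $2S_\phi H$. Together with $y_t=d_t+\zeta_t$ and (11), this gives

$$\Big|Z+\sum_td_t(V_t^j)\Big|\le CR\qquad\text{for all }j. \tag{13}$$

Let $\bar y_t:=\langle y_i(V_t)\rangle_{t,t}$. Then $\bar y_t^2/c\le|\bar y_t|/2$ and
$$\langle y_i(V_t)^2\rangle_{t,t}\le\bar y_t^2+\big\langle(y_i(V_t)-d_t(V_t))^2\big\rangle_{t,t}.$$
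Since $x_t$ satisfies (3), it follows that
$$(-\bar y_t)_+\le\frac2c\big\langle(y_i(V_t)-d_t(V_t))^2\big\rangle_{t,t}+\frac{2cL}{|I_t(x_t)|}.$$
By (7), (11) and (12), we get $\sum_t(-d_t(V_t))_+\le CR$. Combining this with (13) and $Z\ge0$ yields

$$Z\le CR,\qquad\sum_t|d_t(V_t)|\le CR,\qquad\Big|\sum_td_t(V_t^j)\Big|\le CR\quad\text{for all }j. \tag{14}$$

**Bounding the drift of later values.** Put
$$M_x:=cL+\sum_{i\le n:\,x_i=x}\Big(|d_i(V_i)|+\frac4c\,\mathbb E_i\zeta_i(V_i)^2\Big).$$
By (12) and (14), $\sum_xM_x\le CR$. We claim that

$$\sum_{i\in I_\tau(x)}y_i(V_\tau)\le M_x\qquad\text{for all }x=(s,a)\text{ and all }\tau\le n. \tag{15}$$

Let $m\le\tau$ be the last step at which $V(s)$ was decreased, or $m=1$ if there is none. If $m>1$, let $V'$ be the vector just before the last such decrement. The pair $x$ was not plausible for $V'$. Also $V_\tau\le V'$ and $V_\tau(s)=V'(s)-1/N$. The terms of (15) with $i<m$ therefore sum to at most $-cL+1\le0$.

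For $m\le i<\tau$ we have $V_\tau\le V_i$ with equality at $s$, so $y_i(V_\tau)\le y_i(V_i)$ whenever $x_i=x$. The vector $V_i$ is determined by $h_i$. So Lemma 2 with $\nu=1/c$ applies to $\mathbf 1\{i\ge m,x_i=x\}\zeta_i(V_i)$, for each of the at most $XN$ fixed choices of $(x,m)$. It bounds the sum of the remaining terms by $M_x$, which proves (15).

By (15), $\langle y_i(V_t^j)\rangle_{t,\tau_j(t)}\le M_{x_t}/|I_t(x_t)|$. Hence (7) and (11) give $\sum_t(d_t(V_t^j))_+\le CLR$. With (14) we get $\sum_t|d_t(V_t^j)|\le CLR$. Subtracting consecutive levels gives

$$\sum_t|P_tW_t^j-W_t^j(s_t)|\le CLR. \tag{16}$$

**Bounding the variance of the layers.** Define
$$\psi_k(w):=\frac1{u_k}\int_0^wg_k(w')\,dw'=\frac{g_k(w)^2}{2u_k}+\sum_{k'>k}g_{k'}(w).$$
Then $0\le\psi_k'\le1$. Since $g_k$ is nondecreasing and 1-Lipschitz,
$$\frac{(g_k(w')-g_k(w))^2}{2u_k}\le\psi_k(w')-\psi_k(w)-\psi_k'(w)(w'-w).$$
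Take $w=W_t^j(s_t)$ and $w'=W_t^j(s')$, average over $s'\sim P_t$, and sum over $t$. This gives
$$\frac{\Gamma(f^{jk})}2\le\sum_t|P_tW_t^j-W_t^j(s_t)|-\sum_t\xi_t\big(\psi_k(W_t^j)\big)+\sum_t\Big(\psi_k(W_t^j(s_{t+1}))-\psi_k(W_t^j(s_t))\Big).$$

The first sum is bounded by (16). For the second, we have $\psi_k(W_t^j)=(f_t^{jk})^2/(2u_k)+\sum_{k'>k}f_t^{jk'}$, so Lemma 4 bounds its absolute value by $CR$. The third telescopes to at most $H+\sum_{t<n}\|W_t^j-W_{t+1}^j\|_1\le3S_\phi H$. Therefore

$$\Gamma(f^{jk})\le CLR. \tag{17}$$

**Bounding the variance of the last piece.** Apply Lemma 3 to $U_t:=Y_t+V_t(s_t)$ and $\zeta_t(V_t)$, with $\beta=2b$. By (4),
$$U_{t+1}-U_t-\zeta_t(V_t)=d_t(V_t)+\mu+\omega_t^--\omega_t-(V_t-V_{t+1})(s_{t+1}).$$
Summing (4) shows that $\mu n+\sum_t\omega_t^-\le Z+F+b$. By (14), the absolute values of the right-hand side thus sum to at most $2F+CR$. Since $bL\le R$, Lemma 3 gives
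$$\sum_t\mathbb E_t\zeta_t(V_t)^2\le Cb(F+R).$$
Now use $\sigma_t^2(V_t)\le2\mathbb E_t\zeta_t(V_t)^2+2$, together with (9) for $j=0$ and (17). We obtain

$$H\Gamma(f^\circ)\le2\sum_t\sigma_t^2(V_t)+2L^2\sum_{j,k}u_k\Gamma(f^{jk})\le C(bF+bL^5R+n). \tag{18}$$

**Wrap-up.** Recall that $\theta=H/c$ and $c=bL^{10}$. By (17) and (18), $\theta\Gamma\le C(F/L^{10}+R/L^5+n/c)$. Substituting in (10) gives
$$R\le2\epsilon Hn+C\,\frac{F+n/b}{L^6}+\frac{CR}L+cXL^6 .$$
For large $\kappa$ the term $CR/L$ is at most $R/2$. Since $Z\le CR$, this proves (8). ∎

### 5.3 Preliminaries for the Proof of Theorem 2

In this section we fix a phase with $b\ge2H$, and count steps and overflow from its start. The next lemma concerns only the true MDP, so it holds whichever models are used. It is proved in Appendix B.

**Lemma 6.** *With probability at least $1-CNe^{-L}$, the following hold.*

*(a) The total reward of each completed stage $i$ is at most $2^i\rho^*+CL(\sqrt{2^iH}+H)$.*

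*(b) For every $n$, the overflow in the first $n$ steps is at most $C\big(Hn/b+bL+\sum_{t\le n}(\rho^*-\rho_t)_+\big)$.*

Fix an $\epsilon$-approximation $\phi\in\Phi$. Call the phase *regular* if the conclusion of Lemma 6 holds, and that of Lemma 5 holds for all runs of $\phi$ that meet its hypotheses. A phase has at most $N$ runs. So it is regular except with probability at most $CN^3e^{-L}\le\delta/N$.

**Lemma 7.** *The first $n$ steps of a regular phase satisfy*
$$\sum_{t\le n}(\rho^*-\rho_t)_+\le3\eta n+4BL,\qquad\sum_{t\le n}(\rho^*-r_t)\le C\big(\eta n+BL+L\sqrt{Hn}\big).$$

*Proof.* Suppose a round has target $\rho\le\rho^*-3\eta$. Then $1/b\le\eta\le1/3$, so one of the margins lies in $[\eta,2\eta]$. By Lemma 5, the round is never completed. Hence $\bar\rho\ge\rho^*-3\eta$ at all times, and the targets in stage $i$ are at least $\rho^*-3\eta-4B/2^i$. The $n$ steps lie in stages $0,\dots,I$ with $2^I\le n$ and $I+1\le L$. This proves the first claim.

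Let $\bar\rho_i$ be the value of $\bar\rho$ at the start of stage $i$, and put $K_i:=2^i(\bar\rho_i-\rho^*+3\eta)\ge0$. A run with target $0$ cannot fail. So each completed round of stage $i$ lowers $\bar\rho$ by exactly $4B/2^i$, and the stage completes at most $K_i/(4B)$ rounds.

Every run satisfies (5) before its last step. For a run of any model $\phi'$, the sum of $\rho-r_t$ is thus at most $cS_{\phi'}AL^7+1$ plus $L^{-3}$ times its overflow. The first two terms sum to at most $B$ over a round. The overflow terms sum to at most $(BL^2+1)/L^3\le B$ over the phase. Therefore

$$\sum_{t\text{ in stage }i}(\rho_t-r_t)\le K_i/4+2B. \tag{19}$$

For $i<I$, all targets in stage $i$ are at least $\bar\rho_{i+1}-4B/2^i$. Comparing (19) with Lemma 6(a) gives
$$K_{i+1}/2\le K_i/4+3\eta2^i+6B+CL(\sqrt{2^iH}+H).$$
Sum this over $i<I$, using $K_0\le1+3\eta$ and $HL\le B$. The result is $\sum_{i\le I}K_i\le C(\eta n+BL+L\sqrt{Hn})$. Adding (19) over the stages to the first claim proves the second. ∎

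### 5.4 Bounding the Regret (Proof of Theorem 2)

The number $N\ge4$ quadruples from phase to phase. So with probability at least $1-\delta$, all phases with $b\ge2H$ are regular. We assume this from now on.

**Summing over phases.** The phases with $b<2H$ last at most $\sum b^2SA\le6H^2SA$ steps in total. There are none if $b_0\ge2H$. In every other phase $n/b\le bSA\le B$, so $\eta n\le C_0\epsilon Hn+B$.

Now let $b,L,B$ refer to the phase containing step $T$. There have been at most $L$ phases, and $BL$ at least doubles from each to the next. By Lemma 7,

$$\Delta(T)\le C\big(\epsilon HT+BL+L^2\sqrt{HT}\big)+6H^2SA\cdot\mathbf 1\{b_0<2H\},\qquad BL=bSAL^{19}. \tag{20}$$

**Bounding the final scale.** If $b=b_0$, we are done. Otherwise let $b'=b/2$, $L'$ and $B'$ belong to the preceding phase. Then $L\le2L'$, so $BL\le CB'L'$. The overflow is at most 1 per step, so that phase lasted at least $b'SA$ steps, however it ended. Thus $b'SA\le T$ and $L\le C\kappa\ln(b_0SAT/\delta)$. There are three cases.

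1. The preceding phase reached its maximal length. Then $b'^2SA\le T$, so $b'SA\le\sqrt{SAT}$.
2. We have $b'<2H$. Then $b'SA\le\min\{T,2HSA\}\le\sqrt{2HSAT}$.
3. We have $b'\ge2H$, and the phase ended by overflow. Lemmas 6(b) and 7 give
$$B'L'^2\le C\big(HT/b'+\epsilon HT+B'L'\big).$$
For large $\kappa$ the last term is absorbed on the left. Hence either $B'L'\le C\epsilon HT$, or $b'SA\le CHT/b'$ and so $b'SA\le C\sqrt{HSAT}$.

In all cases $BL\le C(\epsilon HT+L^{19}\sqrt{HSAT})$. Substituting in (20) proves the theorem. ∎

## References

1. O.-A. Maillard, R. Munos, D. Ryabko. Selecting the state-representation in reinforcement learning. NIPS 2011.
2. O.-A. Maillard, P. Nguyen, R. Ortner, D. Ryabko. Optimal regret bounds for selecting the state representation in reinforcement learning. ICML 2013.
3. R. Ortner, O.-A. Maillard, D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. ALT 2014. arXiv:1405.2652.
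4. R. Ortner, M. Pirotta, A. Lazaric, R. Fruit, O.-A. Maillard. Regret bounds for learning state representations in reinforcement learning. NeurIPS 2019.
5. A. Masoumian, J. R. Wright. Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069, 2024.
6. T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR 11, 2010.
7. Z. Zhang, X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS 2019.
8. V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS 2024.
9. G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
10. Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT 2024.
11. H. Hajiabolhassan, R. Ortner. Online regret bounds for satisficing in Markov decision processes. Mathematics of Operations Research, 2025.
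12. Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT 2021.
13. M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.
14. M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.
15. P. L. Bartlett, A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI 2009.
16. D. A. Freedman. On tail probabilities for martingales. Annals of Probability 3, 1975.

## A Proofs of Lemmas 2 and 3

For $|w|\le1/2$ we have $e^{w+w^2}\le1+w+4w^2$. Hence
$$\exp\Big(\sum_{t\le n}\big(\nu\zeta_t+\nu^2\zeta_t^2-4\nu^2\mathbb E_t\zeta_t^2\big)\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. This proves Lemma 2.

For Lemma 3, put $e_t:=U_{t+1}-U_t-\zeta_t$, $\chi_t:=\zeta_t^2+2U_t\zeta_t$ and $Q_n:=\sum_{t\le n}\mathbb E_t\zeta_t^2$. Since $(U_t+\zeta_t)^2\le U_{t+1}^2+3\beta|e_t|$, telescoping gives
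$$\sum_{t\le n}\chi_t\le\beta^2+3\beta\sum_{t\le n}|e_t|.$$
Moreover $\mathbb E_t\chi_t=\mathbb E_t\zeta_t^2$ and $|\chi_t|\le3\beta|\zeta_t|$. Lemma 2 for $\mathbb E_t\chi_t-\chi_t$ with $\nu=1/(72\beta^2)$ gives
$$Q_n-\sum_{t\le n}\chi_t\le Q_n/2+72\beta^2L .$$
Adding the two inequalities proves the lemma. ∎

## B Proof of Lemma 6

Let $z_t:=\phi^\circ(h_t)$ and $\zeta_t:=r_t+\lambda(z_{t+1})-\mathbb E_t[r_t+\lambda(z_{t+1})]$, and put $Q_n:=\sum_{t\le n}\mathbb E_t\zeta_t^2$. Then $|\zeta_t|\le2H\le b$, and (1) gives

$$r_t-\rho^*+\lambda(z_{t+1})-\lambda(z_t)\le\zeta_t. \tag{21}$$

Thus $e_t:=\lambda(z_{t+1})-\lambda(z_t)-\zeta_t\le1$. By Lemma 2 with $\nu=1/(96H)$,
$$\sum_{t\le n}|e_t|\le\sum_{t\le n}(2-e_t)\le2n+H+\sum_{t\le n}\zeta_t\le2n+\frac{Q_n}{24H}+CHL .$$
Lemma 3 with $U_t=\lambda(z_t)$ and $\beta=2H$ now yields

$$Q_n\le C(Hn+H^2L). \tag{22}$$

**(a)** Stage $i$ consists of the steps $2^i,\dots,2^{i+1}-1$. Sum (21) over these steps, apply Lemma 2 with $1/\nu=4H+\sqrt{2^iH}$, and use (22).

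**(b)** Put $U_t:=(Y_t+\lambda(z_t))_+\in[0,b]$ and $\gamma_t:=(\rho^*-\rho_t)_+\le1$. Let $\tilde U:=Y_t+r_t-\rho_t+\lambda(z_{t+1})$. By (21), $\tilde U\le U_t+\zeta_t+\gamma_t$. We have $U_{t+1}^2+b\omega_t\le(\tilde U_+)^2$ in each of the three possible cases:

- If the buffer underflows, the left side is zero.
- If it neither underflows nor overflows, equality holds.
- If it overflows, then $\tilde U=U_{t+1}+\omega_t$ and $U_{t+1}\ge b-H\ge b/2$.

Consequently
$$U_{t+1}^2+b\omega_t\le U_t^2+\chi_t+4b\gamma_t,\qquad\text{where }\chi_t:=2U_t\zeta_t+2\zeta_t^2 .$$
Here $\mathbb E_t\chi_t=2\mathbb E_t\zeta_t^2$ and $|\chi_t|\le4b|\zeta_t|$. Lemma 2 for $\chi_t-\mathbb E_t\chi_t$ with $\nu=1/(16b^2)$ gives $\sum_{t\le n}\chi_t\le6Q_n+16b^2L$. Sum over $t$, use $U_1=0$ and (22), and divide by $b$. ∎

## C Proof of Theorem 3

Divide time into $n:=T/\ell$ blocks of length $\ell$. The actions in a block spell a word. Call words of length $\ell-1$ *stems*. Split the lexicographically first $mq$ stems into $m$ groups of $q$ consecutive stems. The $K:=mqA\ge8$ words that extend these stems are the *candidates*. Put
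$$p:=2\ell/D\le1/4,\qquad\gamma:=\tfrac18\sqrt{Kp/n}\le p .$$

The learner observes a mode in $\{0,1\}$, initially $0$, and the reward equals the mode. The mode can change only at the end of a block, and does so with probability $p$. In the environment indexed by a candidate $w$ there is one exception: spelling $w$ in mode 0 changes the mode with probability $p+\gamma$.

Model $\phi_i$ records the mode and the position in the block. In mode 0 it also records the letters spelled so far, provided that they form a prefix of a stem in group $i$. There are at most $q/A^k+2$ such prefixes of length $\ell-1-k$. Hence $q\le S_{\phi_i}\le2q+4\ell\le6q$, and $K\ge SA/6$.

If the stem of $w$ is in group $i$, then $\phi_i$ is Markov in environment $w$. Any state can be reached by finishing the block, waiting for the right mode and spelling a prefix. So the diameter is at most $2\ell+\ell/p\le D$. Always spelling $w$ shows that
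$$\rho^*\ge\frac{p+\gamma}{2p+\gamma}\ge\frac12+\frac{\gamma}{6p}.$$

Let $n_w$ count the blocks in mode 0 that spell $w$. Let $\mathbb P_0$ be the law of the interaction when there is no exception. Some candidate $w$ has $\mathbb E_0n_w\le n/K$. For this candidate, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le\frac nK\cdot\frac{\gamma^2}{(p+\gamma)(1-p-\gamma)}\le\frac1{32}.$$
By Pinsker's inequality, $\mathbb E_wn_w\le n/K+n/8\le n/4$.

Let $\bar n$ be the expected number of blocks in mode 1 in environment $w$. That mode is left no more often than it is entered, so $p\bar n\le p(n-\bar n)+\gamma n/4$. Thus $\bar n/n\le1/2+\gamma/(8p)$, and
$$\mathbb E_w\Delta(T)\ge\frac{\gamma T}{24p}=\frac{\sqrt{KDT}}{192\sqrt2}\ge\frac{\sqrt{DSAT}}{700}.\qquad∎$$

## D Proof of Theorem 4

Take $b_0=2$ and modify TAMS in three ways.

1. Replace $S$ by $\bar w$ in (2), and let each phase last exactly $N$ steps.
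2. In runs of a model $\phi$, replace $b$ and $c$ by $b_\phi:=\lfloor bw_\phi/S_\phi\rfloor$ and $c_\phi:=b_\phi L^{10}$. The set of margins is unchanged. Skip all models with $b_\phi<2$, which leaves finitely many. If none is left, act arbitrarily during the phase.
3. Remove the overflow term from the test (5).

The allowances of the runs in a round still sum to at most $B$. Also $N\ge\max\{4,b_\phi,S_\phi A\}$ for every model in use. Fix the $\epsilon$-approximation $\phi$ and put $K:=HS_\phi/w_\phi$. Any $n$ steps of a phase satisfy $n/b\le\sqrt{\bar wAn}$. So if $b<4K$, their regret is at most $n\le4K\sqrt{\bar wAn}$.

Now let $b\ge4K$, so that $b_\phi\ge2H$. Redefine $\eta:=C_0\epsilon H+H/b_\phi$, which is at most $C_0\epsilon H+2K/b$. Consider a round with $g:=\rho^*-\rho\ge3\eta$. It has a margin $\mu\in[g/3,2g/3]$, and the run $(\phi,\rho,\mu)$ meets the hypotheses of Lemma 5 at scale $b_\phi$.

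For the analysis, attach to this run an initially empty buffer of capacity $b_\phi$. Lemma 6(b), applied to this buffer, gives
$$F_n\le C(Hn/b_\phi+b_\phi L+gn)\le C(\mu n+b_\phi L).$$
Since $C_*\epsilon H\le\mu/2$ and $1/b_\phi\le\mu$, inequality (8) yields $Z_n\le\mu n+c_\phi S_\phi AL^7$. So the run passes the modified test, and the round is never completed. As in Sections 5.3 and 5.4, the failure probabilities sum to at most $\delta$.

The proof of Lemma 7 now applies with the new $\eta$. It bounds the regret of the first $n$ steps of the phase by
$$C\big(\epsilon Hn+K\sqrt{\bar wAn}+BL+L\sqrt{Hn}\big).$$
We may assume $T\ge\bar wA$, since the theorem is trivial otherwise. Then every phase up to time $T$ has $b\le2\sqrt{T/(\bar wA)}$, and hence $BL\le2L^{19}\sqrt{\bar wAT}$. Summing over the logarithmically many phases proves the theorem. ∎
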